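\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\hd}{\hat{\delta}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Global extrema of the firing-rate in periodically driven spiking models under dose conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the integrate-and-fire model $\dot x=f(x)+I(t)$ driven by a square wave of amplitude $A$, duty cycle $d$ and variable period. Suppose that $f$ is decreasing with a subthreshold equilibrium and that $A$ exceeds the critical dose $Q_c$. Granados and Krupa showed that the firing-rate is maximal at the onset of $1{:}1$ locking, provided that this onset occurs at a large enough period. We remove the proviso and prove that this square wave is optimal among all measurable inputs with values in $[0,A]$ and mean at most $Q=Ad$. We also find the optimal input for a class of non-monotone $f$. For decreasing $f$ and $Q>Q_c$, we then show that a global minimum over the period can occur only where an orbit firing once every $k$ pulses grazes the threshold. If $Q\ge(2-d)Q_c$, then $k=1$. If $Q_c<Q<(2-d)Q_c$, every $k\ge3$ occurs for some smooth $f$, while $k=2$ never does. Hence the rule for the minimum proposed by Granados and Krupa fails in general, although we prove it for linear $f$.
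\end{abstract}

\section{Introduction}
This paper concerns an excitable cell of integrate-and-fire type that receives a fixed average amount of stimulus, the dose, in periodic pulses. We ask which pulse frequency produces the most spikes per unit time and which produces the fewest. Because of mode locking the response has infinitely many local extrema, so the question requires comparing infinitely many families of periodic orbits.

Mode locking in these models has been studied through the firing map~\cite{KHR,Bre} and, for square waves, through the stroboscopic map~\cite{GKC}. See~\cite{GAK} for a survey and~\cite{GH} for two-dimensional models. The closest work to ours is that of Granados and Krupa~\cite{GK}, who posed the problem for a decreasing field with a subthreshold equilibrium. They proved that the firing-rate is maximal at the period $T_1^\R$ at which the orbit with one spike per pulse appears, if $T_1^\R$ is large enough. They also proposed, without a detailed proof, that the minimum is given by one of three values: zero, the high-frequency limit, or the rate at the period $T_1^\LL$ at which that orbit disappears.

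Optimal stimulation has also been studied with other constraints, for phase models in~\cite{MSR,DL} and for synaptic inputs of fixed total size in~\cite{WCR}. In particular, Dasanayake and Li~\cite{DL} obtain bang-bang controls for a single interspike interval under charge balance. Our upper bound uses a verification function, a standard device of optimal control.

Our first result is that the maximum is at $T_1^\R$ however small this period is, and that no input with the same dose and amplitude bound does better. The method also covers quadratic and exponential fields that are positive at the reset, which lie outside the setting of~\cite{GK}. Our second and main result concerns the minimum, for decreasing fields and supercritical doses. We reduce it to one sequence of border collisions, determine which members of the sequence can be minimizers, and find the exact range of doses in which the rule of~\cite{GK} holds for every field.

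In \S\ref{sec:model} we fix the model and state the results. In \S\ref{sec:analysis} we prove the general statements, first for the maximum and then for the minimum. In \S\ref{sec:examples} we treat the linear model and construct fields whose minimum lies at a prescribed subharmonic resonance.

\section{The model, definitions and main results}\label{sec:model}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+I(t),\qquad x=\theta\longrightarrow x=0,
\end{equation}
with $f\in C^1([0,\theta])$ and $x(0)\in[0,\theta)$. Fix $A>0$ and $d\in(0,1)$, and call $Q=Ad$ the \emph{dose}. An \emph{input} is a measurable function $I$ with values in $[0,A]$. We always assume the following.
\begin{itemize}
\item[H.0] $f(0)>0$, $f+A>0$ on $[0,\theta]$, and $f$ takes each value finitely many times.
\end{itemize}
Let $N(\tau)$ be the number of resets, or spikes, in $(0,\tau]$. The lift $x+\theta N$ is continuous in time, so forward uniqueness implies that the lifted flow preserves order. For a periodic input the \emph{firing-rate} $\lim N(\tau)/\tau$ therefore exists and does not depend on $x(0)$, since every nondecreasing lift of degree one has a rotation number~\cite{RT}.

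The \emph{square wave} of period $T$ alternates \emph{pulses} of length $dT$, during which $I=A$, with \emph{pauses} of length $(1-d)T$, during which $I=0$. We write $r(T)$ for its firing-rate and $\eta=Tr(T)$ for its \emph{firing-number}.

The hypotheses of~\cite{GK} are these.
\begin{itemize}
\item[H.1] $f$ vanishes at some $\bar x\in(0,\theta)$.
\item[H.2] $f'<0$ on $[0,\theta]$.
\end{itemize}
Under H.1--H.2, condition H.0 says that $A$ exceeds the \emph{critical dose} $Q_c=-f(\theta)$. We put
\[
\delta=\int_0^\theta\frac{dx}{f(x)+A},\qquad
\hd=\int_0^\theta\frac{dx}{f(x)+Q}\quad(\text{for }Q>Q_c).
\]
The $T$-periodic orbit with $n$ spikes appears at $T=T_n^\R$ and disappears at $T=T_n^\LL$, through border collisions. For $Q>Q_c$, the orbit that fires once every $k$ pulses disappears at $T=T_{1/k}^\LL$, where it grazes the threshold at the end of a pulse. These periods are defined by the scalar equations~\eqref{eq:Tn} and~\eqref{eq:ak}.

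\begin{theorem}\label{th:max}
Assume H.0. There is a unique $c>0$ such that
\begin{equation}\label{eq:level}
\frac1d\int_{\{f<c\}}\frac{dx}{f(x)+A}=\frac1{1-d}\int_{\{f>c\}}\frac{dx}{f(x)}.
\end{equation}
Let $T_*$ be the common value.
\begin{enumerate}[i)]
\item Every input with $\int_0^\tau I\le Q\tau$ satisfies $N(\tau)<\tau/T_*+1$.
\item Up to time translation and null sets, exactly one periodic input with mean at most $Q$ has firing-rate $1/T_*$. It is generated by applying $A$ when $f(x)<c$ and $0$ otherwise.
\item If $\{f<c\}$ is an interval, for instance if $f$ is monotone or convex, then $r(T)<r(T_*)=1/T_*$ for all $T\ne T_*$. Under H.1--H.2, $T_*=T_1^\R$.
\end{enumerate}
\end{theorem}

The next result locates the peaks and troughs of the bell-shaped windows described in~\cite{GK}.

\begin{theorem}\label{th:windows}
Assume H.1--H.2 and $A>Q_c$. For $n\ge2$, the unique maximum of $r$ on $[T_{n-1}^\LL,\infty)$ is at $T_n^\R$. For $n\ge1$, its unique minimum on $[T_n^\R,\infty)$ is at $T_n^\LL$.
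\end{theorem}

Under H.1--H.2, $r$ vanishes for small $T$ if $Q<Q_c$~\cite{GK}. For $Q>Q_c$, the rule proposed in~\cite{GK} reads
\begin{equation}\label{eq:rule}
\inf_{T>0}r(T)=\min\big\{1/\hd,\;1/T_1^\LL\big\}.
\end{equation}

\begin{theorem}\label{th:min}
Assume H.1--H.2 and $Q>Q_c$.
\begin{enumerate}[i)]
\item We have $kT_{1/k}^\LL=\hd+O(1/k)$ and
\[
\inf_{T>0}r(T)=\inf_{k\ge1}\frac1{k\,T_{1/k}^\LL}.
\]
Any global minimizer of $r$ is one of the periods $T_{1/k}^\LL$ with $k\neq2$.
\item If $Q\ge(2-d)Q_c$, then $T_1^\LL$ is the unique global minimizer.
\item If $f$ is linear, then~\eqref{eq:rule} holds.
\item Let $\theta,A,d,Q_c$ be given with $Q_c<Q<(2-d)Q_c$, and let $q\ge3$ be an integer. There is a $C^\infty$ field satisfying H.1--H.2, with $f(\theta)=-Q_c$, for which $T_{1/q}^\LL$ is the unique global minimizer and $r(T_{1/q}^\LL)<\min\{1/\hd,1/T_1^\LL\}$.
\end{enumerate}
\end{theorem}

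Thus, for $Q>Q_c$, rule~\eqref{eq:rule} holds for all fields satisfying H.1--H.2 if and only if $Q\ge(2-d)Q_c$.

\section{Analysis of the firing-rate}\label{sec:analysis}
\subsection{Maximization over all inputs}
For $c>0$ define
\[
w_c(x)=\begin{cases}\dfrac{c+A}{f(x)+A}&\text{if }f(x)\le c,\\[2ex] \dfrac{c}{f(x)}&\text{if }f(x)\ge c,\end{cases}
\qquad K=K(c)=\int_0^\theta w_c(x)\,dx.
\]
Along a solution, the function $\xi(t)=KN(t)+\int_0^{x(t)}w_c$ is Lipschitz. A direct computation gives, almost everywhere,
\begin{equation}\label{eq:xi}
\dot\xi=c+I-e(x,I),\qquad
e(x,I)=\begin{cases}\dfrac{(c-f)(A-I)}{f+A}&\text{if }f\le c,\\[2ex] \dfrac{(f-c)I}{f}&\text{if }f\ge c.\end{cases}
\end{equation}
Note that $e\ge0$.

\begin{proof}[Proof of Theorem~\ref{th:max}]
Let $c_0=\max\{0,\min f\}$. A positive solution of~\eqref{eq:level} must lie in $(c_0,\max f)$. On this interval both sides are continuous, the left one strictly increasing and the right one strictly decreasing to $0$. Let $c\downarrow c_0$. If $\min f>0$, the left side tends to $0$. Otherwise the right side tends to $\infty$, because $f$ is Lipschitz and $\{f>0\}$ has a zero of $f$ on its boundary. Hence $c$ exists and is unique. For this $c$,
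\[
K=(c+A)\,dT_*+c\,(1-d)T_*=(c+Q)T_*.
\]
By~\eqref{eq:xi}, $K(N(\tau)-1)<\xi(\tau)-\xi(0)\le(c+Q)\tau$, which is \emph{i)}.

The rule in \emph{ii)} takes $x$ from $0$ to $\theta$ in time $T_*$ and applies $A$ for a total time $dT_*$. It thus generates a $T_*$-periodic input $I_*$ with mean $Q$ and rate $1/T_*$.

Now let $I$ have period $L$, mean at most $Q$ and rate $1/T_*$. By~\eqref{eq:xi} the time average of $e$ is zero. So for each $n$ there is an integer $m_n$ such that the integral of $e$ over $[m_nL,(m_n+n)L]$ is less than $1/n$. Along a subsequence, $\xi(m_nL+t)$ converges modulo $K$, locally uniformly in $t\ge0$, to
\[
\xi_\infty(t)=\xi_0+\int_0^t(c+I).
\]
The state $x$ is a function of $\xi$ modulo $K$, continuous except at $0$. Let $x_\infty$ correspond to $\xi_\infty$. As $\xi_\infty$ is strictly increasing, the times at which $x_\infty=0$ or $f(x_\infty)=c$ are isolated. Fatou's lemma gives $e(x_\infty,I)=0$ almost everywhere, so $I$ obeys the rule in \emph{ii)} along $x_\infty$. Hence $\xi_\infty$ solves an autonomous equation whose right side is a positive $K$-periodic step function. All solutions of this equation are translates of one another, so $I$ is a translate of $I_*$.

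If $\{f<c\}$ is an interval, $I_*$ is a translate of the square wave of period $T_*$, and \emph{iii)} follows from \emph{i)} and \emph{ii)}. Under H.1--H.2 the interval ends at $\theta$. The reset then occurs exactly at the end of the pulse, which is the condition defining $T_1^\R$.
\end{proof}

\subsection{The stroboscopic map and its fixed points}
From now on we assume H.1--H.2 and $A>Q_c$. In the spirit of~\cite{MS}, we use the phase of the constantly driven cell,
\[
u=\int_0^x\frac{dx'}{f(x')+A}\in[0,\delta],
\]
and we take the pulse length $a=dT$ as parameter. A pulse adds $a$ to $u$ modulo $\delta$. A pause acts as the time-$a$ map $\Psi_a$ of
\begin{equation}\label{eq:gamma}
u'=-\gamma(u),\qquad \gamma=-\frac{1-d}{d}\,\frac{f}{f+A}.
\end{equation}
Here $\gamma'>0$ and $-(1-d)/d<\gamma(0)<0<\gamma(\delta)$. Hence $\Psi_a$ maps $[0,\delta]$ into $(0,\delta)$ and $0<\Psi_a'<1$. Sampled at the ends of the pulses, the stroboscopic map is $F_a$ modulo $\delta$, where we set
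\[
F_a(v)=\Psi_a(v)+a,\qquad \lambda_a(v)=v-\Psi_a(v),\qquad Y(a)=F_a(\delta)-\delta=a-\lambda_a(\delta).
\]
The \emph{loss} $\lambda_a(v)$ is strictly increasing in $v$. Since
\begin{equation}\label{eq:da}
\partial_aF_a(v)=1-\gamma(\Psi_a(v)),
\end{equation}
the function $F_a(0)$ is strictly concave in $a$ and $Y(a)$ is strictly convex. Both vanish at $a=0$, and $Y(a)<a<F_a(0)<Y(a)+\delta$. The border collision equations of~\cite{GK} become
\begin{equation}\label{eq:Tn}
F_a(0)=n\delta\ \text{ at }a=dT_n^\R,\qquad Y(a)=n\delta\ \text{ at }a=dT_n^\LL.
\end{equation}
Each has one positive root, and $T_n^\R<T_n^\LL<T_{n+1}^\R$. For $T\in[T_n^\R,T_n^\LL]$, the map $F_a-n\delta$ sends $[0,\delta)$ into itself, so $\eta=n$.

\begin{proof}[Proof of Theorem~\ref{th:windows}]
The number $\eta\delta$ is an orbit average of $F_a(v)-v$, so
\[
\frac d\delta\,\frac{Y(a)}a\le r(T)\le\frac d\delta\,\frac{F_a(0)}a.
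\]
The lower bound is strictly increasing and is attained at $T_n^\LL$. The upper bound is strictly decreasing and is attained at $T_n^\R$. Also $r=n/T$ on $[T_n^\R,T_n^\LL]$. It only remains to prove that $r(T)<n/T_n^\R$ for $T\in[T_{n-1}^\LL,T_n^\R)$ and $n\ge2$.

For $T\ge T_{n-1}^\LL$ we have $a>(n-1)\delta$. Shorten each pulse by $(n-1)\delta$ and keep the pauses. This removes $n-1$ spikes per period, so~\eqref{eq:xi} gives, for every $c>0$,
\[
K(c)\,(\eta-n+1)\le(c+Q)T-(n-1)(c+A)\delta.
\]
Take $c=f(x_n)>0$, where $x_n$ is reached from $0$ after a pause of length $(1-d)T_n^\R$. At $T=T_n^\R$ equality holds, because $e$ vanishes on the shortened periodic orbit. Since $K<(c+A)\delta$, this equality implies $nK<(c+Q)T_n^\R$. Subtracting it from the inequality, we obtain for $T<T_n^\R$
\[
\eta-n\le\frac{c+Q}{K}(T-T_n^\R)<\frac n{T_n^\R}(T-T_n^\R).\qedhere
\]
\end{proof}

\subsection{Subharmonic orbits}
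In the rest of the paper $Q>Q_c$. By~\eqref{eq:gamma},
\begin{equation}\label{eq:top}
\gamma(\delta)=\frac{(1-d)Q_c}{Q-dQ_c}<1,\qquad\text{and}\qquad
\gamma(\delta)\le\tfrac12\iff Q\ge(2-d)Q_c.
\end{equation}
So $F_a$ is strictly increasing in $a$, and $F_a(v)-v\ge Y(a)\ge(1-\gamma(\delta))a$. Put $\mu=1/\eta$. As $\mu a=d/r$, minimizing $r$ means maximizing $\mu a$.

Define $a_k=dT_{1/k}^\LL$ by
\begin{equation}\label{eq:ak}
F_a^{k-1}(Y(a))=\delta\quad\text{at }a=a_k.
\end{equation}
Here $a_1=dT_1^\LL$. For $k\ge2$, the left side is defined on $(0,a_{k-1}]$ and increases strictly from $0$ to a value above $\delta$. So $a_k<a_{k-1}$ is well defined by induction. At $a=a_k$ we call $z_j=F_a^{j-1}(Y(a))$, $1\le j\le k$, the \emph{grazing cycle}. It satisfies
\begin{equation}\label{eq:balance}
z_k=\delta,\qquad ka=\delta+\sum_{j=1}^k\lambda_a(z_j).
\end{equation}
For $a\le a_1$ a pulse contains at most one spike. The phase at the end of a pulse containing a spike lies in $[0,Y(a))$. We call it the \emph{residual}.

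\begin{lemma}\label{lem:short}
If $k\ge2$ and $a_k<a\le a_{k-1}$, every interspike interval contains $k-1$ pauses (a \emph{short} interval) or $k$ pauses (a \emph{long} one). At $a=a_{k-1}$ all intervals are short, so $\mu=k-1$.
\end{lemma}
\begin{proof}
Let $v$ be a residual. Then $F_a^{k-2}(v)<F_a^{k-2}(Y(a))\le\delta$, so at least $k-1$ pauses precede the next spike. Also $F_a(v)>a>Y(a)$. Hence the spike comes after at most $k$ pauses, and after at most $k-1$ if $a=a_{k-1}$.
\end{proof}

\begin{lemma}\label{lem:limit}
We have $2a_2<a_1$ and $|ka_k-d\hd|\le C/k$, where $C$ depends only on $d$, $\delta$ and $\gamma(\delta)$.
\end{lemma}
\begin{proof}
At $a=a_2$ we have $\delta=F_a(z_1)>a$, so $\Psi_a(\delta)=\delta-a+z_1>z_1$. By~\eqref{eq:balance},
\[
2a<\delta+\lambda_a(\delta)+\lambda_a(\Psi_a(\delta))=\delta+\lambda_{2a}(\delta).
\]
Thus $Y(2a_2)<\delta$, which means that $2a_2<a_1$.

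Let $\phi=1/(1-\gamma)$. This function is positive and increasing, and $d\hd=\int_0^\delta\phi$. At $a=a_k$, the identity $-\gamma\phi=1-\phi$ gives, for $j<k$,
\[
\int_{z_j}^{z_{j+1}}\phi=a+\int_0^a\big[\phi(\Psi_a(z_j)+t)-\phi(\Psi_t(z_j))\big]\,dt.
\]
The last integrand is bounded by the oscillation of $\phi$ within distance $a/d$ of $z_j$. The $z_j$ are at least $(1-\gamma(\delta))a$ apart, so these neighborhoods have bounded overlap and the oscillations have bounded sum. Summing over $j$ and using $z_1<a$, we get $|ka-d\hd|\le C'a$. Finally, $k(1-\gamma(\delta))a\le\delta$.
\end{proof}

The analysis now splits according to whether a pause starting at the threshold undoes less or more than half a pulse.

\begin{proposition}\label{prop:weak}
If $a<a_1$ and $Y(a)\ge a/2$, then $\mu a<a_1$.
\end{proposition}
\begin{proof}
We may assume $\mu>1$. Take an interspike interval whose pauses begin at $v_1<\dots<v_n<\delta$, and let $v_1'$ be the next residual. Consecutive $v_j$ differ by at least $a/2$, whereas a pause loses at most $a/2$. Hence
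\[
v_{n-i}\le\delta-ia/2\le\Psi_{ia}(\delta),\qquad 0\le i<n.
\]
The losses $\lambda_a(\Psi_{ia}(\delta))$ add up to $\lambda_{na}(\delta)$, and therefore
\[
\delta+v_1'-v_1=na-\sum_j\lambda_a(v_j)\ge Y(na).
\]
For $n\ge2$ this holds with a fixed positive margin, because
$v_{n-1}<F_a^{-1}(\delta)<\delta-Y(a)\le\Psi_a(\delta)$.
Such intervals have positive frequency. Averaging over the intervals and using the convexity of $Y$, we obtain $Y(\mu a)<\delta=Y(a_1)$.
\end{proof}

\subsection{Minimization of the firing-rate}
In the other case we compare each orbit with the nearest grazing cycle at a smaller period.

\begin{proposition}\label{prop:strong}
Let $k\ge2$, $Y(a_k)\le a_k/2$ and $a_k<a<a_{k-1}$. Then $\mu=k-1$ or $\mu a<ka_k$.
\end{proposition}

Increasing $a$ beyond $a_k$ pushes orbits ahead of the grazing cycle, and contraction erases part of this lead. We must show that enough of it survives. We use the notation
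\[
b=a_k,\qquad G=F_b,\qquad y=Y(b)/b\in(0,\tfrac12],\qquad \ell=1-y.
\]
Let $z_j$ be the grazing cycle at $b$. Put $\gamma_*=\gamma(\Psi_b(\delta))$ and $g_j=\max\{0,\gamma(\Psi_b(z_j))\}$. Since $\ell b=\int_0^b\gamma(\Psi_t(\delta))\,dt$, we have $g_j\le\gamma_*$ and $0<\gamma_*<\ell$. Define the increasing function
\[
E(g)=\exp\Big(-\int_g^\ell\Big\lceil\frac ty\Big\rceil\frac{dt}t\Big)\quad(0<g\le\ell),\qquad E(0)=0.
\]

\begin{lemma}\label{lem:E}
For $0\le g\le\ell$ we have $(1-g)(1+E(g))\ge2y$. For $2\ell-1<g<y$ we have
\begin{equation}\label{eq:E2}
1-g+yE(g)=2y+(2\ell-1)(1-g/\ell^2).
\end{equation}
\end{lemma}
\begin{proof}
Let $g\ge y$ and $\tau=(\ell-g)/y$, so that $1-g=y(1+\tau)$. The integrand is at most $2/y$, so $E(g)\ge e^{-2\tau}\ge(1-\tau)/(1+\tau)$, which is the first claim. On $[0,y]$ we have $E(g)=gE(y)/y$. There $(1-g)(1+E(g))$ is concave, and it is at least $2y$ at both ends.

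If $2\ell-1<g<y$, then $\ell<2y$. Hence $E(g)=(g/y)(y/\ell)^2$, and~\eqref{eq:E2} follows from $\ell^2-y^2=2\ell-1$.
\end{proof}

For $1\le j<k$, the map $X_j=G^{k-j}-\delta$ sends $[z_j,z_{j+1}]$ onto $[0,yb]$. The next lemma limits its contraction.

\begin{lemma}\label{lem:contraction}
There is a positive nondecreasing function $P$ on $[0,yb]$, with mean at most $1$, such that for $1\le j<k$
\[
P(X_j(v))\,X_j'(v)\ge E(g_j),\qquad v\in[z_j,z_{j+1}].
\]
\end{lemma}
\begin{proof}
Let $\tilde\gamma=\max\{\gamma,\gamma_*\}$, extended by $\gamma_*$ to $u<0$, and let $\tilde G$ be the corresponding version of $G$. It is an increasing bijection from $(-\infty,\delta]$ onto $(-\infty,\delta+yb]$, and $\tilde G\le G$ on $[0,\delta]$. Every modified pause ends at or below $\Psi_b(\delta)$, so $\tilde G'=\gamma_*/\tilde\gamma$. For $M\ge k$ put
\[
B(\zeta)=\frac{d}{d\zeta}\tilde G^{-M}(\delta+\zeta)=\prod_{m=1}^M\frac{\tilde\gamma(\tilde G^{-m}(\delta+\zeta))}{\gamma_*},\qquad 0\le\zeta\le yb.
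\]
This function is nondecreasing. The backward iterates of $\tilde G$ tend to $-\infty$, so for large $M$
\[
\int_0^{yb}B=\tilde G^{1-M}(\delta)-\tilde G^{-M}(\delta)=(1-\gamma_*)b.
\]
Thus $B$ has mean $1+(\ell-\gamma_*)/y\le e^{(\ell-\gamma_*)/y}\le1/E(\gamma_*)$. We take $P=E(\gamma_*)B$.

We may assume $g_j>0$. Let $v_i=G^{i-j}(v)$ for $j\le i\le k$. Then
\[
\frac1{X_j'(v)}=\prod_{i=j}^{k-1}\frac{\gamma(v_i)}{\gamma(\Psi_b(v_i))}
=\exp\int_{\Psi_b(z_j)}^\delta n(u)\,\frac{\gamma'(u)}{\gamma(u)}\,du,
\]
where $n(u)$ counts the indices $j\le i<k$ with $\Psi_b(v_i)<u<v_i$. The points $\Psi_b(v_i)=v_{i+1}-b$ are at least $yb$ apart, and those counted lie in $(u-b\gamma(u),u)$. So $n(u)\le\lceil\gamma(u)/y\rceil$, and the range $u\le\Psi_b(\delta)$ contributes a factor at most $E(\gamma_*)/E(g_j)$.

The range $u>\Psi_b(\delta)$ contributes $\prod_{i=j}^{k-1}\tilde\gamma(v_i)/\gamma_*$. This is at most $B(X_j(v))$, because $v_i\le\tilde G^{i-k}(v_k)$. Multiplying the two bounds proves the lemma.
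\end{proof}

We also need a comparison map. We write $t_+=\max\{t,0\}$.

\begin{lemma}\label{lem:model}
Let $0<s<Y$ and $0\le\beta\le1$. Define
\[
\Pi_0(v)=v+s-(1-\beta)(v-Y+s)_+\quad\text{on }[0,Y),\qquad\Pi_0(v+Y)=\Pi_0(v)+Y.
\]
Then $\Pi_0$ is nondecreasing and $\lim\Pi_0^n(v)/n\ge s(1+\beta)/2$.
\end{lemma}
\begin{proof}
Monotonicity is clear. Along an orbit let $t=(v\bmod Y)-Y+s<s$. It suffices to show that the average of $t_+$ is at most $s/2$.

If $t\ge0$, the next value is $\beta t-(Y-s)$. So every maximal run of nonnegative values is finite, say $t_1>\dots>t_n\ge0>t_{n+1}$, and the differences $t_i-t_{i+1}$ are nonincreasing. The sequence $t_1,\dots,t_n,0$ is therefore convex, and its mean is at most $t_1/2<s/2$. Outside these blocks $t_+=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Write $F=F_a$, $Y=Y(a)$ and $h=a-b$. Let $p$ be the frequency of short intervals, so that $\mu=k-p$. We may assume $p<1$. Then $S=F^{k-1}-\delta$ has a zero $W\in(0,Y)$, and a residual $v$ starts a short interval exactly when $v\ge W$.

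Define $\Pi=F^k-\delta$ on $[0,W)$ and $\Pi=Y+S$ on $[W,Y)$, and extend by $\Pi(v+Y)=\Pi(v)+Y$. Modulo $Y$, this map sends each residual to the next one. Hence the orbit average of $\Pi(v)-v$ is $pY$.

\emph{Step 1: reduction.}
By~\eqref{eq:da}, the function
\[
\sigma(v)=F(v)-G(v)=\int_b^a\big(1-\gamma(\Psi_t(v))\big)\,dt
\]
is decreasing. Put $s_j=\sigma(z_j)$ for $1\le j\le k$, and let $s_0=s_k$ and $s=s_1+\dots+s_k$. Then
\begin{equation}\label{eq:s}
s_1\ge\dots\ge s_k=Y-yb>hy,\qquad s_j\ge h(1-g_j),
\end{equation}
where the strict inequality comes from the strict convexity of $Y(\cdot)$. Put $E_j=E(g_j)$ for $j<k$ and $E_k=1$. Lemma~\ref{lem:E} gives
\begin{equation}\label{eq:sE}
s_j(1+E_j)\ge2hy.
\end{equation}
It is enough to prove
\begin{equation}\label{eq:goal}
pY\ge Z:=(k-1)hy+s_k.
\end{equation}
Indeed, this yields $pyb\ge(k-1)hy+(1-p)s_k>\mu hy$, and so $\mu a=\mu b+\mu h<(\mu+p)b=kb$.

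\emph{Step 2: long intervals.}
Since $0<G'<1$ and $\sigma$ is decreasing,
\begin{equation}\label{eq:below}
F(v)-z_{j+1}\ge\min\{v-z_j,0\}+s_j,\qquad 1\le j<k.
\end{equation}
The orbit $W_j=F^{j-1}(W)$ ends at $W_k=z_k$, so $W_j\le z_j$ for all $j$. By~\eqref{eq:below}, $z_j-W_j\ge s_j+\dots+s_{k-1}$. For $j=1$ this gives $Y-W\ge s$. As $F^k$ is $1$-Lipschitz and $F^k(W)-\delta=Y$, we conclude that
\begin{equation}\label{eq:long}
\Pi(v)\ge v+s\qquad\text{for }0\le v\le Y-s.
\end{equation}
If $g_1>0$, the case $j=2$ gives
\[
(y-g_1)b\ge\Psi_b(z_1)=z_2-b\ge W_2-b+(k-2)hy>h+(k-2)hy\ge khy.
\]
So $g_1<y$ in all cases, and
\begin{equation}\label{eq:g1}
kh/a<1-g_1/y\qquad\text{if }g_1>0.
\end{equation}

\emph{Step 3: short intervals.}
Write $t\in[0,s]$ as $t=t'+s_m+\dots+s_{k-1}$, with $1\le m\le k$ and $0\le t'\le s_{m-1}$. We claim that
\begin{equation}\label{eq:short}
S(Y-s+t)\ge t'E_m+\sum_{j=m+1}^ks_jE_j.
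\end{equation}
Let $v_j=F^{j-1}(Y-s+t)$. Then $v_1-z_1=t'-(s_1+\dots+s_{m-1})$, and~\eqref{eq:below} gives $v_m\ge z_m+t'$. This settles the case $m=k$.

Let $m<k$. We have $v_{k-1}\le\delta$ because $a<a_{k-1}$. As $F\ge G$, it follows that $z_j\le v_j\le z_{j+1}$ for $m\le j<k$. Hence
\[
v_j-G(v_{j-1})=\sigma(v_{j-1})\ge s_j,\qquad m<j\le k.
\]
The intervals $X_m([z_m,v_m])$ and $X_j([G(v_{j-1}),v_j])$, $m<j<k$, tile $[0,\zeta]$, where $\zeta=X_{k-1}(v_{k-1})$. Since $P$ is nondecreasing with mean at most $1$, Lemma~\ref{lem:contraction} gives
\[
\zeta\ge\int_0^\zeta P\ge t'E_m+\sum_{j=m+1}^{k-1}s_jE_j.
\]
Finally $v_k-\delta\ge\zeta+s_k$, which proves~\eqref{eq:short}.

\emph{Step 4: the case $g_1\le\ell^2$.}
Put $o_j=(2hy-s_j)_+$ for $1\le j<k$, $o_k=s_k$, and $\beta=(o_1+\dots+o_k)/s$. Then $0\le\beta\le1$ and $s(1+\beta)\ge2Z$. By~\eqref{eq:sE}, $o_j\le s_jE_j$.

We also have $o_j\le s_{j-1}E_j$. For $j\ge2$ this follows from~\eqref{eq:s}. For $j=1$ it follows from
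\[
s_1+s_kE_1\ge h(1-g_1+yE_1)\ge2hy,
\]
where the last inequality is immediate if $g_1\le2\ell-1$ and comes from~\eqref{eq:E2} otherwise. We now show that
\begin{equation}\label{eq:linear}
S(Y-s+t)\ge\beta t,\qquad0\le t\le s.
\end{equation}

Suppose first that $o_1\le\beta s_k$. The numbers $D_j=o_j-\beta s_{j-1}$ have sum zero, with $D_1\le0$ and $D_2\le\dots\le D_k$. So every tail $D_m+\dots+D_k$ is nonnegative. The right side of~\eqref{eq:short} is therefore at least $\beta t$ at $t'=0$ and at $t'=s_{m-1}$, and by linearity in between.

Suppose next that $o_1>\beta s_k$. Then $\beta<E_1\le E_j$ for all $j$, and
\[
\beta s_1<\frac{s_1(2hy-s_1)}{s_k}\le\frac{(hy)^2}{s_k}\le s_k.
\]
For $m<k$, the right side of~\eqref{eq:short} is then at least $\beta(t-s_m)+s_k\ge\beta t$. For $m=k$ it equals $t$. This proves~\eqref{eq:linear}.

By~\eqref{eq:long} and~\eqref{eq:linear}, $\Pi\ge\Pi_0$. Since $\Pi_0$ is nondecreasing, $\Pi^n\ge\Pi_0^n$. Lemma~\ref{lem:model} gives $pY\ge s(1+\beta)/2\ge Z$.

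\emph{Step 5: the case $g_1>\ell^2$.}
If $pa>kh$, then $\mu a=ka-pa<kb$ and we are done. Otherwise~\eqref{eq:g1} gives $p<1-2g_1<1/2$, because $g_1>1/4$.

The displacement $\Pi(v)-v$ is at least $s$ on long intervals. It is at least $S(Y)$ on short ones, since $S$ is $1$-Lipschitz. As $2\ell-1\le\ell^2<g_1<y$, we may combine~\eqref{eq:short} at $t=s$ with~\eqref{eq:sE} and~\eqref{eq:E2} to get
\[
s+S(Y)\ge2Z-h(2\ell-1)(g_1/\ell^2-1).
\]
Also $s-Z\ge s_1-hy\ge h(\ell-g_1)\ge h(2\ell-1)$. Consequently
\[
pY\ge(1-2p)s+p\big(s+S(Y)\big)\ge Z+h(2\ell-1)\big[1-p(1+g_1/\ell^2)\big].
\]
The bracket is positive, because $p(1+g_1/\ell^2)\le(1-2g_1)(1+4g_1)<1$ for $g_1>1/4$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:min} i) and ii)]
By Lemma~\ref{lem:short}, $\mu a=ka_k$ at $a=a_k$. We show that every other $a$ has $\mu a<ja_j$ for some $j$. For $a>a_1$ this is Theorem~\ref{th:windows}. Let $a_k<a<a_{k-1}$. If $Y(a_k)>a_k/2$, then $Y(a)>a/2$ by convexity, and Proposition~\ref{prop:weak} allows $j=1$. Otherwise Proposition~\ref{prop:strong} allows $j=k-1$ or $j=k$. Together with Lemma~\ref{lem:limit}, this proves \emph{i)}.

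If $Q\ge(2-d)Q_c$, then $Y(a)\ge a/2$ for all $a$ by~\eqref{eq:top}. Proposition~\ref{prop:weak} and Theorem~\ref{th:windows} then give \emph{ii)}.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{The linear model}
We prove Theorem~\ref{th:min}~\emph{iii)}. After rescaling time, $f(x)=\bar x-x$. The variable $\rho=f(x)+A$ satisfies $\dot\rho=-\rho$ during pulses and $\dot\rho=A-\rho$ during pauses. At the threshold it equals $\rho_1=A-Q_c$, and a reset multiplies it by $\kappa=(f(0)+A)/\rho_1>1$. A pause followed by a pulse without spikes acts as
\[
\rho\mapsto\rho_*+e^{-T}(\rho-\rho_*),\qquad
\rho_*=A\,\frac{e^{(1-d)T}-1}{e^T-1}<A(1-d)<\rho_1.
\]
The grazing cycle starts at $\rho_1$, is reset in the first pulse and returns to $\rho_1$ after $k$ periods. Solving this linear relation gives, at $T=T_{1/k}^\LL$,
\[
e^{kT}=\kappa+\frac{\kappa-1}{H(T)},\qquad
H(T)=e^{-T}\Big(\frac{\rho_1}{\rho_*}-1\Big)=\frac{\rho_1}A\,\frac{1-e^{-T}}{e^{(1-d)T}-1}-e^{-T}.
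\]
The function $H$ is positive and tends to $0$ as $T\to\infty$. By Lemma~\ref{lem:limit}, $e^{\hd}=\kappa+(\kappa-1)/H(0^+)$.

Suppose that $kT_{1/k}^\LL>\max\{\hd,T_1^\LL\}$ for some $k$. Then there is a constant $C$ with
\[
H(T_{1/k}^\LL)<C<\min\{H(0^+),H(T_1^\LL)\}.
\]
The function $(e^{(1-d)T}-1)(H(T)-C)$ vanishes at $T=0$ and in each of the intervals $(0,T_{1/k}^\LL)$, $(T_{1/k}^\LL,T_1^\LL)$ and $(T_1^\LL,\infty)$. But it is a nontrivial linear combination of $e^{(1-d)T}$, $1$, $e^{-dT}$ and $e^{-T}$, so by Rolle's theorem it has at most three real zeros. This contradiction and Theorem~\ref{th:min}~\emph{i)} prove~\eqref{eq:rule}.\qed

\subsection{A minimum at a prescribed resonance}
We prove Theorem~\ref{th:min}~\emph{iv)}. By~\eqref{eq:top}, the data prescribe $\gamma(\delta)=\ell_0\in(\frac12,1)$. Any smooth $\gamma$ on an interval $[0,\delta]$ with $\gamma'>0$, $-(1-d)/d<\gamma(0)<0$ and $\gamma(\delta)=\ell_0$ comes from a smooth field satisfying H.1--H.2, namely
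\[
f+A=\frac{A}{1+\frac d{1-d}\gamma(u)},\qquad x=\int_0^u(f+A)\,du'.
\]
Rescaling $x$ and $t$ by a common factor puts the threshold at $\theta$ without changing $A$, $d$ or $Q_c$. So it suffices to construct $\gamma$.

Fix $0<m<(1-d)/d$. Choose $\ell\in(\frac12,\ell_0)$ so close to $\frac12$ that, with $y=1-\ell$,
\[
\varepsilon:=\frac{my}{1+m}-\frac{\ell(2\ell-1)}y>0.
\]
Let $\delta=qy+\ell$, so that $\delta-2y=1+(q-3)y$.

\emph{A step profile.} Let $\gamma_0$ equal $-m$ on $[0,y)$, $0$ on $[y,2y]$ and $\ell$ on $(2y,\delta]$. During a pause, points below $y$ rise at speed $m$ until they reach $y$, and points above $2y$ fall at speed $\ell$ until they reach $2y$. Equations~\eqref{eq:ak} and~\eqref{eq:balance} still apply to this flow. At $a=1$ we find $z_1=y$ and $z_j=jy+\ell$ for $2\le j\le q$, so $a_q=1$. We claim that
\begin{equation}\label{eq:step}
ka_k<q\quad(k\ne q),\qquad\int_0^\delta\frac{du}{1-\gamma_0}=q-\varepsilon.
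\end{equation}
The integral is a direct computation. For the inequality, let $a=a_k\ne1$ and let $n\ge1$ be the number of points of the grazing cycle above $2y$. Only these points have positive loss. If $n=1$, then~\eqref{eq:balance} gives $ka\le2\delta-2y=2+2(q-2)y<q$.

If $n\ge2$, the second such point is at least $2y+a$, and each later step adds at least $ya$. So $a+(n-2)ya\le1+(q-3)y$. Each loss is at most $\ell a$, and
\[
\delta+n\ell a\le q+\frac{\ell(2\ell-1)}y\,(1-a).
\]
By~\eqref{eq:balance}, this proves the claim if $a>1$.

If $a<1$, then $z_1=ya<y$. From there to $y$ the orbit alternates, starting with a pause, between pauses that gain $ma$ and pulses that gain $a$, the last move being possibly incomplete. So the pauses cover at least the fraction $m/(1+m)$ of the distance $y(1-a)$. Including these negative losses in~\eqref{eq:balance} gives $ka\le q-\varepsilon(1-a)<q$.

\emph{Smoothing.} Choose smooth $\gamma_i$, $i\ge1$, with $\gamma_i'>0$, $\gamma_i(0)=-m$ and $\gamma_i(\delta)=\ell_0$, converging to $\gamma_0$ locally uniformly off $\{y,2y,\delta\}$. Their flows converge to the flow above, uniformly for bounded times. Indeed, the speeds converge away from these three points, the layer near $\delta$ is crossed in vanishing time, and the speed tends to $0$ inside $(y,2y)$. The left side of~\eqref{eq:ak} is strictly increasing in $a$, so the corresponding roots satisfy $a_k^{(i)}\to a_k$ for each $k$.

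By dominated convergence, $d\hd^{(i)}\to q-\varepsilon$. The constant in Lemma~\ref{lem:limit} does not depend on $i$. Hence there is $k_0$ such that $ka_k^{(i)}<q-\varepsilon/2$ for all $k\ge k_0$ and all large $i$. The finitely many remaining $k$ are covered by~\eqref{eq:step}. For large $i$, therefore, $qa_q^{(i)}$ exceeds $d\hd^{(i)}$ and every other $ka_k^{(i)}$. Theorem~\ref{th:min}~\emph{i)} completes the proof.\qed

\section{Conclusions}
For decreasing fields with a subthreshold equilibrium, the two extrema of the frequency response behave differently. Whenever $A>Q_c$, the maximum is at the onset of $1{:}1$ locking, and no change of waveform improves it at the same dose and amplitude bound. When $Q>Q_c$, the minimum can be found among the grazing orbits with one spike per cycle, or is approached in their high-frequency limit. Above the dose $(2-d)Q_c$ it is always at the end of the $1{:}1$ step. Below that dose, the shape of $f$ decides which resonance gives the lowest rate.

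We have not treated the minimum for non-monotone fields, nor the second protocol of~\cite{GK}, in which the pulse length is fixed and the amplitude varies with the period.

\end{document}
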